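# A Counterexample and a Short Corrected Error Analysis for Block-Randomized Stochastic CP Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu and Li compute the CANDECOMP/PARAFAC (CP) decomposition by a block-randomized stochastic gradient method with importance sampling. Their main theorem bounds its expected squared error by a geometrically decaying term, a term proportional to the step size, and half of the squared error of alternating least squares (ALS). We show that this statement fails for a $2\times2\times2$ tensor whatever its constants are, so it cannot be proved at full strength. We then prove a corrected bound of the same form from one expansion of a square and compactness, with no convexity or rank assumption. Its constants do not depend on the step size, and its one additional hypothesis is necessary apart from boundary cases. For almost every tensor of order at least three, and for factors of full column rank, the last term can be exactly the squared ALS error.

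## 1 Introduction

For a tensor $\mathcal X\in\mathbb R^{I_1\times\cdots\times I_N}$ and a target rank $R$, the *CP decomposition* seeks an approximation

$$\mathcal X\approx[\![\mathbf A^{(1)},\dots,\mathbf A^{(N)}]\!]=\sum_{r=1}^R\mathbf a_r^{(1)}\circ\cdots\circ\mathbf a_r^{(N)},$$

where $\mathbf a_r^{(n)}$ is the $r$-th column of the *factor matrix* $\mathbf A^{(n)}\in\mathbb R^{I_n\times R}$. See [1] for applications and notation.

The classical algorithm, CP-ALS [2, 3], replaces each factor in turn by a solution of

$$\min_{\mathbf A}\ \|\mathbf A(\mathbf Z^{(n)})^\top-\mathbf X_{(n)}\|_F^2. \tag{1}$$

Here $\mathbf X_{(n)}$ is the mode-$n$ unfolding, $\mathbf Z^{(n)}\in\mathbb R^{J_n\times R}$ is the Khatri–Rao product of the other factors, and $J_n=\prod_{k\ne n}I_k$. Battaglino et al. [4] made (1) cheaper by sampling fibers. Fu et al. [5] then replaced the solve by a stochastic gradient step in a random mode, and Larsen and Kolda [6] sampled fibers according to leverage scores. Yu and Li [7] combined these ideas in the method `BrawsCPD`. Their main result [7, Theorem 8] compares its error with that of CP-ALS.

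That theorem is false as stated, so we do not prove it at full strength. We give counterexamples, determine exactly when its literal statement holds, and give a short proof of a corrected version. The simplification is to follow the residual instead of the distance to the CP-ALS factors.

The closest earlier argument is that of Karimi et al. [8, Theorems 3 and 4]. They analyze randomized coordinate descent and stochastic gradient descent under the Polyak–Łojasiewicz inequality, and our recursion is theirs. Here the gradient inequality is derived, at a suitable level, instead of being assumed. Restricting the analysis to iterates that stay in a compact set is also a known device [9, 10].

Our refinement for generic tensors uses two further ideas. The first is to study the Hessian modulo scaling, as in Uschmajew [11], and we fix the scaling as Yang et al. [12] do. The second is the generic nondegeneracy of distance functions [13, Theorem 6.6], which Hu and Ye [14] use to obtain linear rates for deterministic tensor algorithms. A deterministic relative of our necessity result appears in [15].

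Section 2 recalls the method and the original statement, and Section 3 contains the counterexamples. Section 4 proves the corrected theorem, its refinement and its converse. Section 5 concludes.

## 2 Preliminaries

Write $\boldsymbol\theta=[\mathbf A^{(1)},\dots,\mathbf A^{(N)}]$, and put

$$\Phi(\boldsymbol\theta)=[\![\mathbf A^{(1)},\dots,\mathbf A^{(N)}]\!],\qquad e(\boldsymbol\theta)=\|\Phi(\boldsymbol\theta)-\mathcal X\|_F^2,\qquad f=\tfrac12e .$$

We call $e$ the *error*. Let $\mathbf R^{(n)}=\mathbf A^{(n)}(\mathbf Z^{(n)})^\top-\mathbf X_{(n)}$, and let $\nabla_n$ denote the gradient with respect to $\mathbf A^{(n)}$. For each $n$,

$$e=\|\mathbf R^{(n)}\|_F^2,\qquad \nabla_nf=\mathbf R^{(n)}\mathbf Z^{(n)} .$$

A point is *stationary* if $\nabla f=0$ there. Equivalently, every factor already solves its CP-ALS subproblem (1).

Row $j$ of $\mathbf Z^{(n)}$ corresponds to a multi-index $(i_k)_{k\neq n}$ and is the entrywise product of the rows $\mathbf A^{(k)}(i_k,:)$. The two sampling strategies of [7] give it probability $p_j=\prod_{k\ne n}q_k(i_k)$, where

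$$q_k(i)=\frac{\|\mathbf Q_k(i,:)\|_2^2}{\operatorname{rank}\mathbf A^{(k)}}\qquad\text{or}\qquad q_k(i)=\frac{\|\mathbf A^{(k)}(i,:)\|_2^2}{\|\mathbf A^{(k)}\|_F^2}.$$

Here $\mathbf Q_k$ is an orthonormal basis of the column space of $\mathbf A^{(k)}$. If $\mathbf A^{(k)}=0$, we take $q_k$ uniform.

At iteration $t$, `BrawsCPD` draws a mode $n=\xi_{(t)}$ uniformly, and then draws $m\ge1$ independent indices $j_1,\dots,j_m$ from $(p_j)$. It keeps the other factors fixed and sets

$$\mathbf A^{(n)}_{(t+1)}=\mathbf A^{(n)}_{(t)}-\alpha\mathbf G_{(t)},\qquad \mathbf G_{(t)}=\frac{\omega_n}{m}\sum_{l=1}^m\frac{\mathbf R^{(n)}(:,j_l)\,\mathbf Z^{(n)}(j_l,:)}{p_{j_l}}, \tag{2}$$

with all quantities evaluated at $\boldsymbol\theta_{(t)}$. The analysis in [7] uses $\omega_n=1$, whereas its formula (11) corresponds to $\omega_n=1/J_n$. Our results cover both normalizations and both sampling strategies. We denote the history before iteration $t$ by $\mathcal B_{(t)}$.

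Let $\boldsymbol\theta_*=[\mathbf A_*^{(1)},\dots,\mathbf A_*^{(N)}]$ be the output of CP-ALS, and let $e_*=e(\boldsymbol\theta_*)$. Set

$$\Delta_0=\|\mathbf A^{(\xi_{(0)})}_{(0)}-\mathbf A_*^{(\xi_{(0)})}\|_F,\qquad M=\sup\mathbb E\big[\|\mathbf G_{(t)}\|_F^2\mid\mathcal B_{(t)},\xi_{(t)}\big],$$

where the supremum runs over all $t$ and all possible outcomes.

**Original statement** ([7, Theorem 8]). *If the iterates are bounded and $0<\alpha<1/(2\mu)$, then*

$$\mathbb E\big[e(\boldsymbol\theta_{(T)})\big]\le\frac L4\Big[(1-2\alpha\mu)^T\Delta_0^2+\frac{\alpha M}{2\mu}\Big]+\frac12e_*, \tag{3}$$

*where $L$ and $\mu$ are constants.*

Like the proof in [7], we identify the "true data tensor" with the input $\mathcal X$. Our counterexamples contain no noise, so they also apply if the two are distinguished.

## 3 Counterexamples to the Original Statement

Let $\mathbf u_i$ be the $i$-th coordinate vector, and let $\mathbf u^{\circ N}$ be the $N$-fold outer product of $\mathbf u$ with itself.

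**Theorem 1** (Counterexample). *Let $R=1$, $b\ge2$, $s\ge1$ and $0<\alpha\le s^{-4}$, and take*

$$\mathcal X=b\,\mathbf u_1^{\circ3}+\mathbf u_2^{\circ3}\in\mathbb R^{2\times2\times2},\qquad \mathbf A^{(1)}_{(0)}=\mathbf A^{(2)}_{(0)}=\mathbf A^{(3)}_{(0)}=s\,\mathbf u_2 .$$

*Then the iterates are bounded and have full column rank, and $M\le s^4(s^3-1)^2$. For every output of CP-ALS, inequality (3) fails for all large $T$ whenever*

$$0<2\alpha\mu<1\quad\text{and}\quad \alpha LM/\mu<4(b^2-1).$$

*In particular, for $s=1$ it fails for all admissible constants $L$ and $\mu$.*

*Proof.* We show by induction that $\mathbf A^{(k)}_{(t)}=a_k\mathbf u_2$ with $0<a_k\le s$ and $P:=a_1a_2a_3\ge1$. At such a point, $\mathbf Z^{(n)}$ has a single nonzero entry $z=P/a_n\le s^2$. Both strategies sample it with probability one, and the corresponding fiber of $\mathcal X$ is $\mathbf u_2$. Hence

$$\mathbf G_{(t)}=\omega_n(P-1)z\,\mathbf u_2 .$$

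So $a_n$ does not increase, and the new product $P'$ satisfies

$$P'-1=(1-\alpha\omega_nz^2)(P-1)\ge0 .$$

The new value of $a_n$ is $P'/z>0$. This completes the induction and gives the bound on $M$.

The $(1,1,1)$ entry of $\Phi(\boldsymbol\theta_{(T)})$ is always zero, so $e(\boldsymbol\theta_{(T)})\ge b^2$. The zero matrix is feasible in (1), so $e_*\le\|\mathcal X\|_F^2=b^2+1$. Therefore

$$\mathbb E\big[e(\boldsymbol\theta_{(T)})\big]-\tfrac12e_*\ge\tfrac12(b^2-1).$$

The remaining terms on the right of (3) tend to $\alpha LM/(8\mu)$, which is smaller. ∎

*Remark 1.* The failure does not require a stationary starting point. The proof in [7] takes $L$ and $\mu$ to be the maxima, along the run, of the extreme eigenvalues of $(\mathbf Z^{(n)})^\top\mathbf Z^{(n)}$. For $b=s=2$ and $\alpha=1/100$, this gives $L=\mu=16$ and $0<M\le784$. Then $\alpha LM/\mu\le7.84<12$, so (3) fails.

*Remark 2.* Changing the coefficient $\frac12$ does not repair (3), even for tensors of exact rank $R$. Take $N=4$, $R=2$, $I_n=3$ and

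$$\mathcal X=\tfrac12(\mathbf u_1+\mathbf u_2)^{\circ4}+\tfrac12(\mathbf u_1-\mathbf u_2)^{\circ4},\qquad \mathbf A^{(n)}_{(0)}=[\mathbf u_1,\mathbf u_2].$$

The residual has six nonzero entries, each equal to $-1$, at the permutations of $(1,1,2,2)$. Every sampled fiber has three equal fixed indices and misses all six. Thus $M=0$ and the error is always $6$. However, CP-ALS started at the exact factors gives $e_*=0$.

*Remark 3.* The essential gap in [7] is that Lemma 7 and inequality (16) there compare points that differ in a single factor. They are applied to $\boldsymbol\theta_{(t)}$ and $\boldsymbol\theta_*$, which in general differ in every factor. That proof also uses $e=f/2$ in place of $e=2f$.

One could read "$L$ is a constant" so loosely that $L$ may depend on everything except $T$. This reading is settled by the next result.

**Proposition 2** (Literal Range of Validity). *Suppose that the iterates are bounded and $0<2\alpha\mu<1$. Some finite $L\geq0$ makes (3) true for all $T$ if and only if $M>0$ or $e(\boldsymbol\theta_{(0)})\le\frac12e_*$.*

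*Proof.* If $M>0$, let $B$ bound the error of all iterates and take $L=8\mu B/(\alpha M)$. The right side of (3) is then at least $B$. If $M=0$, the iterates never move. The left side of (3) then equals $e(\boldsymbol\theta_{(0)})$, and the infimum of the right side over $T$ is $\frac12e_*$. ∎

This choice of $L$ only restates boundedness. A useful bound needs constants that are independent of $\alpha$, and we now obtain them.

## 4 Theoretical Properties

Fix a compact set $K$ of factor tuples. Let $\chi_t$ be the indicator of the event that $\boldsymbol\theta_{(0)},\dots,\boldsymbol\theta_{(t)}$ all lie in $K$. In this section, the supremum defining $M$ is taken only over outcomes with $\chi_t=1$.

Under the boundedness assumption of [7], one can choose $K$ to contain all iterates. Then $\chi_t\equiv1$ and $M$ is unchanged.

We also set

$$g(\boldsymbol\theta)=\frac1N\sum_{n=1}^N\omega_n\|\nabla_nf(\boldsymbol\theta)\|_F^2,\qquad \delta(\boldsymbol\theta)=\frac1N\sum_{n=1}^N\|\mathbf A^{(n)}-\mathbf A_*^{(n)}\|_F^2 .$$

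The quantity $\Delta_0^2$ in (3) depends on the random first mode. We use its mean $\mathbb E[\Delta_0^2]=\delta(\boldsymbol\theta_{(0)})$.

### 4.1 Moments of the stochastic gradient

The first identity below is [7, Theorem 5]. We include a proof that allows zero probabilities.

**Lemma 3** (Mean and Second Moment). *Conditionally on $\mathcal B_{(t)}$ and $\xi_{(t)}=n$,*

$$\mathbb E[\mathbf G_{(t)}]=\omega_n\nabla_nf(\boldsymbol\theta_{(t)}),\qquad \mathbb E\big[\|\mathbf G_{(t)}\|_F^2\big]\le e(\boldsymbol\theta_{(t)})\prod_{k\ne n}\big(R\,\|\mathbf A^{(k)}_{(t)}\|_F^2\big).$$

*In particular, $M\le M_K$ for a finite constant $M_K$ depending only on $\mathcal X$ and $K$.*

*Proof.* Both strategies satisfy $\|\mathbf A^{(k)}(i,:)\|_2^2\le R\,\|\mathbf A^{(k)}\|_F^2\,q_k(i)$. For the first, this follows from $\mathbf A^{(k)}=\mathbf Q_k\mathbf Q_k^\top\mathbf A^{(k)}$, and for the second it is immediate. Hence

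$$\|\mathbf Z^{(n)}(j,:)\|_2^2\le\prod_{k\ne n}\|\mathbf A^{(k)}(i_k,:)\|_2^2\le p_j\prod_{k\ne n}\big(R\,\|\mathbf A^{(k)}\|_F^2\big). \tag{4}$$

Rows with $p_j=0$ therefore vanish, so each summand in (2) has mean $\mathbf R^{(n)}\mathbf Z^{(n)}$. By Jensen's inequality, the second moment of $\mathbf G_{(t)}$ is at most

$$\sum_{j:\,p_j>0}\frac{\|\mathbf R^{(n)}(:,j)\|_2^2\,\|\mathbf Z^{(n)}(j,:)\|_2^2}{p_j}.$$

Applying (4) gives the claim. ∎

### 4.2 Error analysis

We replace the last term of (3) by a general level $c$.

**Theorem 4** (Main Theorem). *Let $c\ge0$, and suppose that*

$$K_c=\{\boldsymbol\theta\in K:\ e(\boldsymbol\theta)\ge c\}$$

*contains neither $\boldsymbol\theta_*$ nor a stationary point. Then there are constants $L,\mu>0$, depending only on $\mathcal X$, $K$, $\boldsymbol\theta_*$ and $c$, such that*

$$\mathbb E\big[\chi_T\,e(\boldsymbol\theta_{(T)})\big]\le\frac L4\Big[(1-2\alpha\mu)^T\,\mathbb E[\Delta_0^2]+\frac{\alpha M}{2\mu}\Big]+c \tag{5}$$

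*for every starting point in $K$, every batch size, every $0<\alpha<1/(2\mu)$ and every $T\ge0$.*

*Proof.* The continuous functions $g$ and $\delta$ are positive on the compact set $K_c$, so $(e-c)/g$ and $(e-c)/\delta$ are bounded there. On the rest of $K$ we have $e-c<0$. Hence there are $\mu,C>0$ with

$$\mu\,(e-c)\le g\qquad\text{and}\qquad e-c\le C\delta\qquad\text{on }K. \tag{6}$$

A step in mode $n$ changes the residual to $\mathbf R^{(n)}-\alpha\mathbf G_{(t)}(\mathbf Z^{(n)})^\top$. Expanding its squared norm gives

$$e(\boldsymbol\theta_{(t+1)})=e(\boldsymbol\theta_{(t)})-2\alpha\big\langle\nabla_nf(\boldsymbol\theta_{(t)}),\mathbf G_{(t)}\big\rangle+\alpha^2\|\mathbf G_{(t)}(\mathbf Z^{(n)})^\top\|_F^2 .$$

Put $\Lambda=\max_n\max_K\|\mathbf Z^{(n)}\|_2^2$ and $w=c+\alpha\Lambda M/(2\mu)$. When $\chi_t=1$, Lemma 3 and (6) yield

$$\begin{aligned}\mathbb E\big[e(\boldsymbol\theta_{(t+1)})\mid\mathcal B_{(t)}\big]&\le e(\boldsymbol\theta_{(t)})-2\alpha g(\boldsymbol\theta_{(t)})+\alpha^2\Lambda M\\&\le(1-2\alpha\mu)\,e(\boldsymbol\theta_{(t)})+2\alpha\mu w .\end{aligned}$$

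Multiply by $\chi_t$ and take expectations. Since $\chi_{t+1}\le\chi_t\le1$ and $e,w\ge0$, the numbers $v_t=\mathbb E[\chi_te(\boldsymbol\theta_{(t)})]$ satisfy

$$v_{t+1}-w\le(1-2\alpha\mu)(v_t-w).$$

Also $v_0-w\le C\delta(\boldsymbol\theta_{(0)})$ by (6). Thus $v_T\le(1-2\alpha\mu)^TC\delta(\boldsymbol\theta_{(0)})+w$, which gives (5) with $L=4\max\{C,\Lambda\}$. ∎

*Remark 4.* Three choices of $c$ relate Theorem 4 to the original statement.

1. Any $c$ exceeding both $e_*$ and the largest error of a stationary point in $K$ is admissible. So boundedness alone always gives a bound of the form (3), with some level $c$ as its last term.
2. Every $c>e_*$ is admissible under the condition
$$\text{no stationary point in }K\text{ has error greater than }e_*. \tag{7}$$
This holds, for example, if $\boldsymbol\theta_*$ is the worst stationary point in $K$. It also holds on every sufficiently small ball around $\boldsymbol\theta_*$, because a real polynomial has finitely many critical values [16].
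3. The original value $c=\frac12e_*$ is admissible if $\boldsymbol\theta_*\notin K$ and every stationary point in $K$ has error less than $\frac12e_*$.

*Remark 5.* Yu and Li suggest rescaling the factors after each step to keep them bounded. A rescaling that preserves $\Phi$ also preserves $e$, so Theorem 4 and its proof apply to that variant without change.

### 4.3 Attaining the CP-ALS error

Under (7), the level $c$ can be arbitrarily close to $e_*$. We now show that it can usually equal $e_*$. We use the following form of the transversality theorem [17, Chapter 2, §3].

> Let $U\subset\mathbb R^d$ be open, and let $F:U\times\mathbb R^{d'}\to\mathbb R^d$ be smooth, with $\partial F(y,x)/\partial x$ surjective everywhere. Then, for almost every $x$, the matrix $\partial F(y,x)/\partial y$ is invertible at every zero $y$ of $F(\cdot,x)$.

Let $\mathcal U$ be the open set of tuples whose factors all have full column rank.

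**Lemma 5** (Local Gradient Inequality). *Let $N\ge3$. There is a Lebesgue null set $\mathcal N$ of tensors, depending only on $R,I_1,\dots,I_N$, with the following property. If $\bar{\boldsymbol\theta}\in\mathcal U$ is stationary, and either $\mathcal X\notin\mathcal N$ or $e(\bar{\boldsymbol\theta})=0$, then*

$$e(\boldsymbol\theta)-e(\bar{\boldsymbol\theta})\le C'g(\boldsymbol\theta)$$

*for some constant $C'$ and all $\boldsymbol\theta$ near $\bar{\boldsymbol\theta}$.*

*Proof.* Select one position in each column of the first $N-1$ factors. Let $S$ be the set of tuples in $\mathcal U$ whose selected entries equal $1$. There are finitely many such sets, and each is open in an affine space.

We first show that the Jacobian $\mathbf J$ of $\Phi|_S$ is injective. Suppose that a direction $(\mathbf h_r^{(n)})$ tangent to $S$ satisfies

$$\sum_{n,r}\mathbf a_r^{(1)}\circ\cdots\circ\mathbf h_r^{(n)}\circ\cdots\circ\mathbf a_r^{(N)}=0 .$$

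Choose dual vectors with $\langle\mathbf b_r^{(k)},\mathbf a_{r'}^{(k)}\rangle$ equal to $1$ for $r=r'$ and $0$ otherwise. Fix $n$ and $r$, and contract every mode $k\ne n$ with $\mathbf b_r^{(k)}$. At least two modes are contracted, so all terms with column index $r'\ne r$ vanish. What remains is

$$\mathbf h_r^{(n)}+\Big(\sum_{k\ne n}\langle\mathbf b_r^{(k)},\mathbf h_r^{(k)}\rangle\Big)\mathbf a_r^{(n)}=0 .$$

For $n<N$, the selected entry is $0$ in $\mathbf h_r^{(n)}$ and $1$ in $\mathbf a_r^{(n)}$, which forces $\mathbf h_r^{(n)}=0$. The equation for $n=N$ then gives $\mathbf h_r^{(N)}=0$.

The gradient of $f|_S$ at $y$ is $\mathbf J(y)^\top(\Phi(y)-\mathcal X)$. Its derivative with respect to $\mathcal X$ is $-\mathbf J(y)^\top$, which is surjective. By transversality, for $\mathcal X$ outside a null set, $f|_S$ has an invertible Hessian at all its critical points. Let $\mathcal N$ be the union of these null sets over all $S$. At a point of zero error, the Hessian is $\mathbf J^\top\mathbf J$, so it is invertible for every $\mathcal X$.

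Near a critical point $\bar y$ with invertible Hessian, $\|\nabla(f|_S)(y)\|$ is at least a positive multiple of $\|y-\bar y\|$. Also $|f(y)-f(\bar y)|=O(\|y-\bar y\|^2)$. Hence, for $y\in S$ near $\bar y$,

$$f(y)-f(\bar y)\le C_1\|\nabla(f|_S)(y)\|^2\le C_1\|\nabla f(y)\|^2. \tag{8}$$

Finally, select positions at which $\bar{\boldsymbol\theta}$ is nonzero. For $\boldsymbol\theta$ near $\bar{\boldsymbol\theta}$, divide each $\mathbf a_r^{(n)}$ with $n<N$ by its selected entry, and multiply $\mathbf a_r^{(N)}$ by the product of these entries. This gives $y=\mathbf D_{\boldsymbol\theta}\boldsymbol\theta\in S$, where $\mathbf D_{\boldsymbol\theta}$ is diagonal, invertible and continuous in $\boldsymbol\theta$.

Each such scaling, regarded as a fixed linear map, preserves $f$. Therefore $f(y)=f(\boldsymbol\theta)$ and $\nabla f(y)=\mathbf D_{\boldsymbol\theta}^{-1}\nabla f(\boldsymbol\theta)$. In particular, $\bar y=\mathbf D_{\bar{\boldsymbol\theta}}\bar{\boldsymbol\theta}$ is critical. Since $\mathbf D_{\boldsymbol\theta}^{-1}$ is locally bounded and $\|\nabla f\|^2\le Ng/\min_n\omega_n$, the claim follows from (8). ∎

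**Theorem 6** (Exact CP-ALS Level). *Let $N\ge3$ and $K\subset\mathcal U$. Suppose that $\boldsymbol\theta_*$ is stationary and that (7) holds. If $\mathcal X\notin\mathcal N$ or $e_*=0$, then the conclusion of Theorem 4 holds with $c=e_*$.*

*Proof.* The proof of Theorem 4 used its hypothesis only to obtain (6), so it suffices to verify (6) for $c=e_*$.

Every $\bar{\boldsymbol\theta}\in K$ has a neighborhood on which $e-e_*$ is at most a constant multiple of $g$. If $\bar{\boldsymbol\theta}$ is not stationary, this follows from continuity. If it is stationary, (7) gives $e-e_*\le e-e(\bar{\boldsymbol\theta})$, and Lemma 5 applies. Here we use that $e_*=0$ forces $e(\bar{\boldsymbol\theta})=0$. A finite subcover of $K$ gives the first inequality in (6).

The second inequality is Taylor's theorem at $\boldsymbol\theta_*$. Indeed, $\nabla e(\boldsymbol\theta_*)=0$, and $\nabla^2e$ is bounded on the convex hull of $K\cup\{\boldsymbol\theta_*\}$. ∎

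### 4.4 Necessity of the hypothesis

The next result shows that the hypothesis of Theorem 4 is necessary, except possibly at points on the boundary of $K$ or with error exactly $c$.

**Theorem 7** (Converse). *Let $\bar{\boldsymbol\theta}$ be an interior point of $K$ with $e(\bar{\boldsymbol\theta})>c$. If $\bar{\boldsymbol\theta}=\boldsymbol\theta_*$ or $\bar{\boldsymbol\theta}$ is stationary, then no constants $L,\mu>0$ satisfy the conclusion of Theorem 4.*

*Proof.* Suppose that such constants exist, and start at $\bar{\boldsymbol\theta}$. By Lemma 3, $M\le M_K$ for every $\alpha$. If $\bar{\boldsymbol\theta}=\boldsymbol\theta_*$, taking $T=0$ and $\alpha\to0$ in (5) gives $e(\bar{\boldsymbol\theta})\le c$, a contradiction.

Now let $\bar{\boldsymbol\theta}$ be stationary. Choose a closed ball $B\subset K$ of radius $\rho>0$ around it with $\min_Be>c$. There is a constant $H$ such that $\|\nabla f(\boldsymbol\theta)\|\le H\|\boldsymbol\theta-\bar{\boldsymbol\theta}\|$ on $B$. Let $\tau$ be the first time the iterate lies outside $B$, and put

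$$d_t=\mathbb E\big[\|\boldsymbol\theta_{(\min\{t,\tau\})}-\bar{\boldsymbol\theta}\|^2\big].$$

Then $d_0=0$, and expanding the square with Lemma 3 gives $d_{t+1}\le(1+2\alpha H)d_t+\alpha^2M_K$. Fix $\sigma>0$ and take $\alpha=\sigma/T$. By Markov's inequality,

$$\Pr(\tau\le T)\le\frac{d_T}{\rho^2}\le\frac{\sigma^2M_K\exp(2H\sigma)}{\rho^2\,T}.$$

The left side of (5) is at least $\Pr(\tau>T)\min_Be$. Letting $T\to\infty$ therefore yields

$$\min_Be\le\frac L4\exp(-2\mu\sigma)\,\delta(\bar{\boldsymbol\theta})+c,$$

which is false for large $\sigma$. ∎

## 5 Concluding Remarks

The error bound (3) cannot hold in its stated generality, because `BrawsCPD` may remain at a stationary point whose error exceeds the last term of the bound. Once such points are excluded, a bound of the same form follows from compactness and a single recursion for the residual. For generic tensors and full-rank factors, it reaches the CP-ALS error exactly.

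Two questions are not settled here. Our constants come from compactness, and explicit values for structured tensors would make the bound more useful. Also, when boundedness is not assumed, we do not estimate the probability that the iterates stay in $K$.

## References

[1] T. G. Kolda, B. W. Bader. Tensor decompositions and applications. *SIAM Review* 51 (2009), 455–500.

[2] J. D. Carroll, J.-J. Chang. Analysis of individual differences in multidimensional scaling via an N-way generalization of "Eckart–Young" decomposition. *Psychometrika* 35 (1970), 283–319.

[3] R. A. Harshman. Foundations of the PARAFAC procedure. *UCLA Working Papers in Phonetics* 16 (1970), 1–84.

[4] C. Battaglino, G. Ballard, T. G. Kolda. A practical randomized CP tensor decomposition. *SIAM J. Matrix Anal. Appl.* 39 (2018), 876–901.

[5] X. Fu, S. Ibrahim, H.-T. Wai, C. Gao, K. Huang. Block-randomized stochastic proximal gradient for low-rank tensor factorization. arXiv:1901.05529.

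[6] B. W. Larsen, T. G. Kolda. Practical leverage-based sampling for low-rank tensor decomposition. *SIAM J. Matrix Anal. Appl.* 43 (2022), 1488–1517.

[7] Y. Yu, H. Li. A block-randomized stochastic method with importance sampling for CP tensor decomposition. arXiv:2103.04081. All statements and numbers cited here refer to the arXiv text.

[8] H. Karimi, J. Nutini, M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. arXiv:1608.04636.

[9] P. Mertikopoulos, N. Hallak, A. Kavis, V. Cevher. On the almost sure convergence of stochastic gradient descent in non-convex problems. arXiv:2006.11144.

[10] S. Dereich, S. Kassing. Convergence of stochastic gradient descent schemes for Łojasiewicz-landscapes. arXiv:2102.09385.

[11] A. Uschmajew. Local convergence of the alternating least squares algorithm for canonical tensor approximation. *SIAM J. Matrix Anal. Appl.* 33 (2012), 639–652.

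[12] Z. Yang, J. Shan, Z. Zhang. Hardware-efficient mixed-precision CP tensor decomposition. arXiv:2209.04003.

[13] J. Milnor. *Morse Theory*. Princeton University Press, 1963.

[14] S. Hu, K. Ye. Generic linear convergence for algorithms of non-linear least squares over smooth varieties. arXiv:2503.06877.

[15] H. Abbaszadehpeivasti, E. de Klerk, M. Zamani. Conditions for linear convergence of the gradient method for non-convex optimization. arXiv:2204.00647.

[16] J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[17] V. Guillemin, A. Pollack. *Differential Topology*. Prentice-Hall, 1974.
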